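# The Exact Price of Replication-proofness in Bandits with Bayesian Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

We study bandit mechanisms in which agents, who know only the priors of their own arms, may register copies of those arms. Shin, Esmaeili and Hajiaghayi gave a replication-proof mechanism with regret $O(nL^3\sqrt{T\ln T}/\Delta^3)$ for $n$ agents with at most $L$ arms each. It assumes stochastically ordered rewards and discrete priors with a known gap $\Delta$. We remove both assumptions and determine the optimal regret, including its leading constant. Our mechanism is exactly replication-proof at every horizon, for all exchangeable priors. Its regret is $(C(\mu)+o(1))\ln T$ on every instance $\mu$ and $O(L^{3/2}\sqrt{nT\ln T})$ in the worst case. The constant $C(\mu)$ is the Lai–Robbins constant plus an explicit compensation term for the agents who own no optimal arm. For Bernoulli rewards we prove a matching lower bound, which holds instance by instance for exchangeable priors and in Bayesian regret for i.i.d. priors.

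## 1 Introduction

A platform that runs a multi-armed bandit algorithm often receives its arms from providers who share in the reward. Since every registered arm must be explored, a provider can gain exposure by registering one arm several times. Shin, Lee and Ok (2022) formalized this problem. They gave a hierarchical version of UCB under which agents who know their own means have no reason to replicate.

Shin, Esmaeili and Hajiaghayi (2025) introduced the Bayesian version, where an agent knows only the distribution from which its means are drawn. They showed that hierarchical UCB fails there and replaced it by a hierarchical explore-then-commit algorithm. That algorithm is replication-proof if the priors are discrete with a known gap $\Delta$ and the rewards form a stochastically ordered family. Given the horizon $T$ and a bound $L$ on the number of arms per agent, its regret is $O(nL^3\sqrt{T\ln T}/\Delta^3)$. We know of no better published guarantee for several Bayesian agents.

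Without incentives, the optimal regret on a Bernoulli instance is asymptotic to $C_{\rm LR}(\mu)\ln T$ (Lai and Robbins, 1985), where
$$C_{\rm LR}(\mu)=\sum_{a:\,\mu_a<\mu^*}\frac{\mu^*-\mu_a}{\mathrm{kl}(\mu_a,\mu^*)}.$$
Here $\mu^*$ is the best mean and $\mathrm{kl}$ is the Bernoulli relative entropy. This paper finds the corresponding constant for replication-proof mechanisms.

**Outline of the paper.** Section 2 gives the model and Section 3 the lower bound. Section 4 builds a simple replication-proof mechanism, and Section 5 turns it into an optimal one. Related works are discussed in Appendix A. Complete proofs are in Appendices B–E.

### 1.1 Contributions and techniques

A small example shows where the extra cost comes from.

**Example.** Agent 1 owns one Bernoulli arm of mean $1/2$, and agent 2 owns one of mean $3/4$. Suppose agent 1 registers $L$ copies. The principal cannot tell them from $L$ original arms, so it must pull each about $\ln T/\mathrm{kl}(1/2,3/4)$ times. To deter this, it must give the single truthful arm as many pulls as the $L$ copies would receive together. That is $L$ times what learning requires.

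> *What is the cheapest way to compensate agents for the exploration they forgo by not replicating?*

The answer is to pay the whole compensation in pulls of the agent's own best arm. Let agent $i$ own a set $\mathcal O_i$ of $l_i\le L$ arms, with best mean $m_i$. The resulting constant is
$$C(\mu)=C_{\rm LR}(\mu)+\sum_{i:\,m_i<\mu^*}\Big(\frac L{l_i}-1\Big)(\mu^*-m_i)\sum_{a\in\mathcal O_i}\frac{\mu_a/m_i}{\mathrm{kl}(\mu_a,\mu^*)}.\tag{1.1}$$
We read $1/\infty$ as $0$, and $\mu_a/m_i$ as $1$ when $m_i=0$. Always $C_{\rm LR}\le C\le L\,C_{\rm LR}$. The first inequality is tight for a single agent, and the second when every agent owns one arm.

We prove three things.

1. No consistent replication-proof mechanism beats $C(\mu)$ (Theorem 1).
2. One mechanism attains $C(\mu)$ on every instance, ties included, and has worst-case regret $O(L^{3/2}\sqrt{nT\ln T})$. It is exactly replication-proof for every $T$, with no gap or ordering assumption (Theorems 3 and 4).
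3. If no bound $L$ is known and $n\ge2$, regret $O(\ln T)$ is impossible, but every faster-growing rate is attainable (Corollary 5).

The main difficulty is that incentives must be exact at a fixed horizon for all instances, while only $o(\ln T)$ regret can be spent on enforcing them. We proceed in three steps. First, we handicap each agent according to the number of arms it registers, so that a deterministic reference process lies between truth and deviation. Second, we explore at the Lai–Robbins rate and pay the compensation, which leaves a gain of $O(\ln^{0.9}T)$ from replication. Third, we cancel this gain with a rare audit. For a single agent with nearly tied arms the audit has only a second-order effect, so that case needs a separate coupling argument.

## 2 Model

There are $n\ge1$ agents and $T$ rounds. Agent $i$ owns a set $\mathcal O_i$ of $l_i$ original arms. Pulls of arm $a$ give i.i.d. rewards in $[0,1]$ with mean $\mu_a$, independently across arms. We write $m_i=\max_{a\in\mathcal O_i}\mu_a$, $\mu^*=\max_i m_i$ and $\Delta_a=\mu^*-\mu_a$.

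**Bayesian agents.** The agents' mean vectors are drawn independently from their priors. Shin et al. (2025) take the means of each agent to be i.i.d. We allow any *exchangeable* prior, that is, any law invariant under permutations of the agent's arms.

**Strategies and payoffs.** Before the means are drawn, agent $i$ chooses a multiplicity $c_a\ge1$ for each original arm. It registers a set $\mathcal S_i$ of $k_i=\sum_ac_a$ arms, where a copy has the reward law of its original. As in Shin et al. (2025), the choice is how often to replicate, and every original is registered. The truthful strategy is $c=\mathbf 1$.

The agent receives a fixed fraction of the rewards of its arms, which we normalize to one. Fix the arms registered by the others, together with their means. Then $U_i(x,c)$ denotes agent $i$'s expected payoff when its own mean vector is $x$.

**Information and desiderata.** The principal knows $T$, a number $L$, and the owner of each registered arm. It receives each agent's arms in uniformly random order and knows nothing about the priors. Regret guarantees assume $l_i\le L$. Our incentive guarantees do not, and agents may register more than $L$ arms.

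**Definition 1 (Replication-proof).** A mechanism is replication-proof for a class of priors if
$$\mathbb E_x U_i(x,c)\le\mathbb E_x U_i(x,\mathbf 1)$$
for every $T$, every agent $i$ with a prior in the class, every $c$, and all registrations and realized means of the other agents.

**Definition 2 (Regret).** Let $N_a$ be the number of pulls of arm $a$. Under truthful registration, $\mathrm{Reg}(T;\mu)=\sum_a\Delta_a\mathbb E N_a$. A mechanism is *consistent* if $\mathrm{Reg}(T;\mu)=o(T^\eta)$ for every $\eta>0$ and every Bernoulli instance with means in $(0,1)$ and all $l_i\le L$.

## 3 Failure of Lai–Robbins-optimal Algorithms

**Theorem 1.** Consider a consistent mechanism, Bernoulli rewards, and $l_i\le L$ for all $i$.

(a) If the mechanism is replication-proof for i.i.d. priors, then for all i.i.d. priors on $(0,1)$,
$$\liminf_{T\to\infty}\frac{\mathbb E_\mu\mathrm{Reg}(T;\mu)}{\ln T}\ge\mathbb E_\mu C(\mu).$$

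(b) If it is replication-proof for exchangeable priors, then $\liminf_T\mathrm{Reg}(T;\mu)/\ln T\ge C(\mu)$ for every $\mu$ with means in $(0,1)$.

In particular, when $n,L\ge2$, no algorithm that attains $C_{\rm LR}$ on all Bernoulli instances is replication-proof.

The proof writes the regret caused by an agent in terms of that agent's payoff. The exchange rate between the two depends on the realized means, whereas the incentive constraint holds only on average. We bridge this by conditioning the prior on $\{m_i\le\theta\}$, which keeps it i.i.d., and integrating over $\theta$.

## 4 Warm-up: Handicapped Elimination

Our mechanisms replace each observed reward $R$ by a Bernoulli($R$) bit, as in Agrawal and Goyal (2012). Expected payoffs then depend only on the means. We use the following multi-agent form of a notion of Shin et al. (2025).

**Definition 3 (Truthful under random permutation).** Let $c^\sigma$ be a uniformly random permutation of $c$. A mechanism is TRP if $\mathbb E_\sigma U_i(x,c^\sigma)\le U_i(x,\mathbf 1)$ for all $T,i,x,c$ and all arms of the other agents.

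For an exchangeable prior, $\mathbb E_xU_i(x,c)=\mathbb E_x\mathbb E_\sigma U_i(x,c^\sigma)$. Hence TRP implies replication-proofness for exchangeable priors.

**Selection.** Consider an agent who registered $k\le L$ arms. Given a subset $A$ of them, estimates $y$ and a precision $\varepsilon$, let $\mathrm{Select}(A,y,\varepsilon)$ return the set and index
$$A'=\{a\in A:\ y_a\ge\max_Ay-4k\varepsilon\},\qquad Z=\max_Ay+(2(L-k)+1)\varepsilon .$$
Registering more arms thus keeps bad arms longer and lowers the index.

Put $\lambda=\ln T$. For an initial precision $\gamma\le1$, put $\varepsilon_r=\gamma2^{-r}$ and $q_r=\lceil10\lambda/\varepsilon_r^2\rceil$. Ties between agents are always broken by agent number.

> **Algorithm 1: handicapped elimination, $\mathrm{HE}(\gamma,y^0)$.**
>
> 1. Each agent $i$ starts in epoch $0$ with $(A_i,Z_i)=\mathrm{Select}(\mathcal S_i,y^0,\varepsilon_0)$.
> 2. In each round, serve the agent with the largest index $Z_i$.
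> 3. An agent's epoch $r$ lasts for $Lq_{r+1}$ of its own services. They cycle through $A_i$ from a uniformly random starting arm.
> 4. At the end of the epoch, let $y_a^{r+1}$ be the average of the first $q_{r+1}$ bits of $a$ in that epoch. Set $(A_i,Z_i)\leftarrow\mathrm{Select}(A_i,y^{r+1},\varepsilon_{r+1})$.

**Audit.** Following Nissim, Smorodinsky and Tennenholtz (2012), we remove small incentive errors by mixing in a procedure that strictly penalizes deviations. Ours occupies all $T$ rounds.

- If $n\ge2$, draw an agent $j$ uniformly. With probability $k_j/L$, replace it by agent $j+1\pmod n$. Pull uniformly random arms of the resulting agent throughout.
- If $n=1$, draw arms $a,a'$ independently and uniformly, and pull each $\lfloor T/4\rfloor$ times. With probability $1/k_1$, spend the remaining rounds on the one with more successes, using a fair coin for ties. Otherwise spend them on $a$.

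**Default rule.** In each round, choose a uniform agent among those with $k_i\le L$, or among all agents if there is none. Pull a uniform arm of that agent.

The *warm-up mechanism* uses the default rule if $T<\max\{4,nL^3\}$ or some $k_i>L$. Otherwise it runs the audit with probability $1/T$, and $\mathrm{HE}(1,0)$ with the remaining probability.

**Theorem 2.** The warm-up mechanism is TRP. For $T\ge2$, its regret is $O(L^{3/2}\sqrt{nT\ln T})$ on every instance.

Its elimination rule is too cautious to give the optimal constant, so we next add a sharper first stage.

## 5 Optimal Replication-proof Algorithm

Call $T$ *large* if $\lambda\ge(2nL)^\kappa$, where $\kappa$ is a sufficiently large absolute constant. Set
$$\gamma=\lambda^{-0.02},\qquad\xi=\lambda^{-0.2},\qquad K=6L+5,\qquad H=nLq_0 .$$
Let $d(p,p')=\mathrm{kl}(p,p')$ if $p<p'$, and $d(p,p')=0$ otherwise. Define the exploration quota and the exchange ratio
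$$\varphi(x,u)=\frac{\lambda}{\max\{d(x+\gamma,\,u-K\gamma),\ \lambda/q_0\}}\le q_0,\qquad\rho(x,m)=\frac{x+\gamma}{m+\gamma}.$$

> **Algorithm 2: compensated handicapped elimination (CHE).**
>
> If $T$ is not large or some $k_i>L$, run the warm-up mechanism. Otherwise run the audit with probability $\lambda^{0.95}/T$, and the following steps with the remaining probability.
>
> 1. **Pilot.** Pull each arm $\lceil\sqrt\lambda\rceil$ times, obtaining averages $\tilde\mu_a$. Let $\tilde m_i$ be the largest average of agent $i$, and let $\tilde a$ attain the overall maximum $\tilde\mu^*$. Put $(B_i,\tilde Z_i)=\mathrm{Select}(\mathcal S_i,\tilde\mu,\xi)$. The agent with the largest $\tilde Z_i$ is the *leader*.
> 2. **Screening and compensation (exactly $H$ rounds).** Pull each arm $s_a=\lceil\varphi(\tilde\mu_a,\tilde\mu^*)\rceil$ times. Give agent $i$
> $$f_i=\Big\lceil\Big(\frac L{k_i}-1\Big)\sum_{a\in\mathcal S_i}\varphi(\tilde\mu_a,\tilde\mu^*)\,\rho(\tilde\mu_a,\tilde m_i)\Big\rceil$$
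> *extra* rounds. All leftover rounds are further extra rounds of the leader. An extra round of agent $i$ pulls a uniform arm of $B_i$.
> 3. **Check.** An arm is *short* if $s_a<q_0$. A short arm is *cleared* if its $s_a$ screening bits average at most $\tilde\mu_a+\gamma$. For the other arms, let $y_a^0$ be the screening average. If every short arm is cleared and $y^0_{\tilde a}\ge\tilde\mu^*-2\gamma$, discard the short arms. Otherwise complete every screening sample to $q_0$ bits, and let $y^0_a$ be its average.
> 4. **Elimination.** Run $\mathrm{HE}(\gamma,y^0)$ on the remaining arms, using the original counts $k_i$. An agent with no remaining arm has index $-\infty$.

The algorithm is well defined. Screening and $f_i$ together take at most $Lq_0$ rounds per agent, and $\tilde a$ is never short. For large $T$, Steps 1–3 take at most $\sqrt T$ rounds.

**Theorem 3.** For all $n$, $L$ and $T$, CHE is TRP. It is therefore replication-proof for all exchangeable priors and all reward laws on $[0,1]$.

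*Proof sketch.* In Step 2, an agent other than the leader earns about $(L/k_i)\sum_{a\in\mathcal S_i}\varphi(\mu_a,\mu^*)\mu_a$. Averaged over permutations, this does not depend on the multiplicities. The leader can only lose by screening more copies, and the handicap stops an agent from becoming leader by replicating.

Except with probability of order $1/T$, Step 3 discards only arms that HE would never have pulled. Step 4 therefore inherits the incentives of HE. The remaining gain is of order $\lambda^{0.9}$, while the audit costs a replicating agent order $\lambda^{0.95}$. Both quantities can be arbitrarily small on degenerate instances, and Appendix D shows that the comparison is uniform. ∎

**Theorem 4.** On every instance with $l_i\le L$ for all $i$, CHE satisfies
$$\lim_{T\to\infty}\frac{\mathrm{Reg}(T;\mu)}{\ln T}=C(\mu).$$
Moreover, $\mathrm{Reg}(T;\mu)=O(L^{3/2}\sqrt{nT\ln T})$ for all $T\ge2$, with an absolute constant.

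Thus Theorem 1(b) is tight on every instance it covers. By averaging, Theorem 1(a) is tight for all finitely supported priors on $(0,1)$ at once. Finitely supported priors are the case treated by Shin et al. (2025).

We can also say exactly what knowing $L$ is worth.

**Corollary 5.** Let $L_T\to\infty$ be positive integers with $L_T\le\max\{1,\ln\ln T\}$.

(a) CHE with $L=L_T$ is replication-proof for exchangeable priors and has regret $O(L_T\ln T)$ on every fixed instance. For $n=1$, its regret is $(C_{\rm LR}(\mu)+o(1))\ln T$.

(b) Suppose a mechanism is replication-proof for i.i.d. priors and consistent for all numbers of arms. Then $\mathbb E_\mu\mathrm{Reg}(T;\mu)/\ln T\to\infty$ for Bernoulli rewards and any i.i.d. priors on $(0,1)$ under which some $m_i<\mu^*$ with positive probability.

**Discussion.** We have not optimized the exponents, and convergence in Theorem 4 is slow. Until $T$ is large, which takes a very long time, CHE is the warm-up mechanism. We do not claim that the power of $L$ in the worst-case bound is optimal.

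## 6 Conclusion

The asymptotic price of replication-proofness is the second term of (1.1). It is paid only to agents who own no optimal arm, and it can be attained with exact incentives and no assumption on gaps. Our results use a known horizon, exchangeable priors, and a strategy space without withholding of original arms. We leave the optimal constant open when any of these is relaxed.

## References

- S. Agrawal and N. Goyal. Analysis of Thompson sampling for the multi-armed bandit problem. COLT, 2012.
- M. Babaioff, Y. Sharma and A. Slivkins. Characterizing truthful multi-armed bandit mechanisms. EC, 2009.
- M. Braverman, J. Mao, J. Schneider and S. M. Weinberg. Multi-armed bandit problems with strategic arms. COLT, 2019.
- S. A. Esmaeili, S. Shin and A. Slivkins. Robust performance incentivizing algorithms for multi-armed bandits with strategic agents. AAAI, 2025.
- E. Even-Dar, S. Mannor and Y. Mansour. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. JMLR, 2006.
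- A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. Mathematics of Operations Research, 2019. arXiv:1602.07182.
- C. Hays, R. Li, B. Flanigan and M. Raghavan. Strategic candidacy in generative AI arenas. arXiv:2603.26891, 2026.
- T. Jin, P. Xu, X. Xiao and Q. Gu. Double explore-then-commit: asymptotic optimality and beyond. COLT, 2021.
- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. Advances in Applied Mathematics, 1985.
- T. Lattimore and C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- K. Nissim, R. Smorodinsky and M. Tennenholtz. Approximately optimal mechanism design via differential privacy. ITCS, 2012.
- S. Shin, S. A. Esmaeili and M. Hajiaghayi. Replication-proof bandit mechanism design with Bayesian agents. AAAI, 2025. arXiv:2312.16896.
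- S. Shin, S. Lee and J. Ok. Multi-armed bandit algorithm against strategic replication. AISTATS, 2022.

## A Related Works

The closest work is Shin et al. (2025), from which we take the model and the reduction to random permutations. Choosing first an agent and then an arm, and comparing strategies by coupling reward tapes, come from Shin et al. (2022). Their logarithmic bound concerns fully informed agents who register only their best arm, so it does not conflict with Theorem 1. Hays et al. (2026) study approximate resistance to clones in ranking systems.

Braverman et al. (2019) and Esmaeili et al. (2025) consider arms that manipulate their rewards. Babaioff et al. (2009) show that truthfulness raises the regret of deterministic bandit auctions.

Several of our tools are known. Elimination algorithms go back to Even-Dar et al. (2006). Estimating the optimal allocation in a short pilot and then verifying it appears in Lattimore and Szepesvári (2017) and Jin et al. (2021). Mixing an approximately truthful mechanism with a strictly truthful one is due to Nissim et al. (2012).

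## B Proof of Theorem 1

We use inequality (10) of Garivier et al. (2019). Take any algorithm with horizon $T$ and two Bernoulli instances that differ only at arm $a$, where the means are $\mu_a$ and $\mu'$. Then
$$\mathbb E[N_a]\,\mathrm{kl}(\mu_a,\mu')\ge\Big(1-\frac{\mathbb EN_a}T\Big)\ln\frac T{T-\mathbb E'N_a}-\ln2 .$$
Let $\mu_a<\mu^*<\mu'<1$. Consistency makes both $\mathbb EN_a$ and $T-\mathbb E'N_a$ equal to $o(T^\eta)$ for every $\eta>0$. Letting $\mu'\downarrow\mu^*$ gives
$$\liminf_T\frac{\mathbb EN_a}{\ln T}\ge\frac1{\mathrm{kl}(\mu_a,\mu^*)}.\tag{B.1}$$
This also applies to copies, provided each agent registers at most $L$ arms. Such a profile is indistinguishable from a truthful one with the same means.

Fix an agent $i$ and the means of the others. Let $v$ be the best of those means, with $v=0$ if $n=1$. Write $x$ for agent $i$'s means, $l=l_i$ and $m=\max x$. Define
$$h(m)=\frac{(v-m)_+}m=\int_0^v\mathbb 1\{m\le\theta\}\frac v{\theta^2}\,d\theta .$$
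Since $\mu^*=\max\{m,v\}$, we have $\Delta_a=h(m)x_a+\mu^*(1-x_a/m)$. Therefore
$$\sum_{a\in\mathcal O_i}\Delta_a\mathbb EN_a=h(m)\,U_i(x,\mathbf 1)+\sum_{a:\,x_a<m}\mu^*\Big(1-\frac{x_a}m\Big)\mathbb EN_a .\tag{B.2}$$
All terms are nonnegative.

Take $c=(L-l+1,1,\dots,1)$. If $\{m\le\theta\}$ has positive probability, an i.i.d. prior conditioned on it is again i.i.d. Replication-proofness thus gives
$$\mathbb E_x[\mathbb 1\{m\le\theta\}U_i(x,\mathbf 1)]\ge\mathbb E_x[\mathbb 1\{m\le\theta\}U_i(x,c)].$$
Integrate over $\theta$ with weight $v/\theta^2$, and then over the others' means. Where $h(m)>0$, all arms and copies of agent $i$ are suboptimal. By Fatou's lemma, (B.1) and exchangeability,
$$\liminf_T\frac{\mathbb E_\mu[h(m)U_i(x,\mathbf 1)]}{\ln T}\ge\mathbb E_\mu\Big[h(m)\sum_a\frac{c_ax_a}{\mathrm{kl}(x_a,\mu^*)}\Big]=\frac Ll\,\mathbb E_\mu\Big[h(m)\sum_a\frac{x_a}{\mathrm{kl}(x_a,\mu^*)}\Big],$$
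where the integrands are zero when $h(m)=0$.

Apply Fatou's lemma and (B.1) to the last sum of (B.2) as well. For a suboptimal arm $a$, the total coefficient of $1/\mathrm{kl}(x_a,\mu^*)$ is
$$\frac Ll h(m)x_a+\mu^*\Big(1-\frac{x_a}m\Big)=\Delta_a+\Big(\frac Ll-1\Big)h(m)x_a .$$
Summing over arms and agents proves (a).

The same argument applies to exchangeable priors, because conditioning on $\{m\le\theta\}$ preserves exchangeability. Give each agent the uniform prior on the permutations of its mean vector. Neither $C$ nor the regret changes under these permutations, since arms are presented in random order. This proves (b). ∎

## C Proof of Theorem 2

### C.1 Conventions

Fix an agent $i$, its mean vector $x\in[0,1]^l$, the others' arms, and a deviation $c$ with $k=\sum_ac_a>l$. Write $m=\max x$ and $D=m-\min x$, and let $\bar x$ be the average of $x$.

Under the default rule, the payoff averaged over $\sigma$ is $T\bar x$ times the probability of choosing $i$. This probability depends on $k_i$ only through whether $k_i\le L$. It is at least $1/n$ if so, and at most $1/n$ if not. This proves the TRP inequality when $T<\max\{4,nL^3\}$, when $l>L$, and when another agent exceeds $L$. We exclude these cases from now on.

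A deviation with $k>L$ then earns $0$ if $n\ge2$, so we may ignore it. If $n=1$ it earns $T\bar x$, and we call it *oversized*.

For a procedure $\mathfrak A$, let $\Gamma(\mathfrak A)$ be the deviation's payoff averaged over $\sigma$, minus the truthful payoff. For an oversized deviation the first term is $T\bar x$. In either case $\Gamma$ is linear under mixtures.

We value each pull of agent $i$ at the mean of the pulled arm. If $n=1$, we subtract $\min x$ from the value of every pull, which changes neither $\Gamma$ nor the algorithm's inputs. Averages of means that appear as payoffs are shifted accordingly. Each value then lies in $[0,w]$, where
$$w=m\ \text{ if }n\ge2,\qquad w=D\ \text{ if }n=1 .$$

Give each registered arm an independent tape of $q_r$ bits for each level $r$ with $q_r\le T$. Higher levels never affect a decision. Let $y_a^r$ be the average of the tape, whether or not it is read. In the warm-up mechanism, $y^0=0$ instead.

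Let $G$ be the event that $|y_a^r-\mu_a|\le\varepsilon_r$ for all these $a$ and $r$. By Hoeffding's inequality,
$$\Pr(G^c)\le nL\cdot T\cdot2T^{-20}\le T^{-17}.$$

### C.2 Selection and elimination

For an arm $a$ of agent $j$, put $\delta_a=m_j-\mu_a$. Call an input $(A,y,\varepsilon)$ *valid* if $A$ contains all of the agent's arms with $\delta_a\le(4k_j-2)\varepsilon$, and $|y_a-\mu_a|\le\varepsilon$ on $A$. Estimated gaps are then within $2\varepsilon$ of the true ones, so the output satisfies
$$\{\delta_a\le(4k_j-2)\varepsilon\}\subseteq A'\subseteq\{\delta_a\le(4k_j+2)\varepsilon\},\qquad 0\le Z-m_j-2(L-k_j)\varepsilon\le2\varepsilon.\tag{C.1}$$
By induction, all inputs in HE are valid on $G$.

For agent $i$, define the reference quantities
$$P=\{a\in[l]:m-x_a\le(4l+2)\varepsilon\},\qquad z(\varepsilon)=m+2(L-l)\varepsilon,$$
$$b(\varepsilon)=\frac1{|P|}\sum_{a\in P}x_a,\qquad b_\sigma(\varepsilon)=\frac{\sum_{a\in P}c^\sigma_ax_a}{\sum_{a\in P}c_a^\sigma}.$$
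By symmetry $\mathbb E_\sigma b_\sigma=b$. Also $b\ge\bar x$.

**Lemma C.1.** Suppose the input is valid. Under truth, $Z\ge z(\varepsilon)$ and the average mean over $A'$ is at least $b(\varepsilon)$. Under $c^\sigma$ with $l<k\le L$, we have $Z\le z(\varepsilon)$ and that average is at most $b_\sigma(\varepsilon)$.

*Proof.* The index bounds follow from (C.1) and $k\ge l+1$.

Under truth, $A'\subseteq P$ and $A'$ contains a best arm. Its average gap is thus at most $(1-1/l)(4l+2)\varepsilon<(4l-2)\varepsilon$. Every arm of $P\setminus A'$ has gap above $(4l-2)\varepsilon$. Adding these arms can only lower the average mean.

Under the deviation, $4k-2\ge4l+2$. So $A'$ contains every copy of every arm in $P$, and its other members are worse than all of these. ∎

**Lemma C.2.** Run HE on all registered arms for a fixed number $T'\le T$ of rounds.

(a) If $k\le L$, then $\Gamma(\mathrm{HE})\le2T^{-16}w$.

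(b) If $n=1$, the truthful payoff is at least $T'\bar x-T^{-16}w$.

(c) On $G$, only agents with index at least $\mu^*$ are served. If such an agent is in epoch $r$, all its active arms have $\Delta_a\le(6L+2)\varepsilon_r$. The expected regret is $O(L^{3/2}\sqrt{nT\lambda})$.

*Proof.* An agent's tapes and starting arms determine its index and its pulled arm at its $\tau$-th service, for every $\tau\le T$.

Raising agent $i$'s index sequence pointwise cannot reduce its number of services. Indeed, the order in which the others are served among themselves does not depend on $i$. Whenever two runs have served $i$ equally often, the others are therefore in the same state. If the run with the lower indices serves $i$ next, so does the other run.

Let $N$ be the number of services that $i$ would get with the deterministic index $z(\varepsilon_r)$ in each epoch $r$. It is independent of $\sigma$ and of agent $i$'s tapes and starting arms. The epoch $r(\tau)$ of service $\tau$ does not depend on the strategy. Put
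$$V=\mathbb E\sum_{\tau\le N}b(\varepsilon_{r(\tau)})\le Tw .$$

Given the tapes, the arm pulled at each service is uniform on the active set. Suppose agent $i$'s tapes satisfy the inequalities in $G$. By Lemma C.1, truth gets at least $N$ services, of conditional expected values at least $b(\varepsilon_{r(\tau)})$. The deviation gets at most $N$ services, of conditional expected values at most $b_\sigma(\varepsilon_{r(\tau)})$.

Values are nonnegative. So truth earns at least $V-T^{-16}w$, and the deviation earns at most $V+T^{-16}w$. This proves (a). For $n=1$ we have $N=T'$ and $b\ge\bar x$, which gives (b).

For (c), an optimal agent's index is always at least $\mu^*$ by (C.1). An agent $j$ in epoch $r$ with index at least $\mu^*$ has $m_j\ge\mu^*-2L\varepsilon_r$. Its active arms therefore have $\Delta_a\le(6L+2)\varepsilon_r\le8L\varepsilon_r$.

Over all agents, epoch $r$ occupies at most $41nL\lambda/\varepsilon_r^2$ rounds. For any $\varepsilon>0$, the regret on $G$ is at most
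$$8L\varepsilon T+\sum_{r:\,\varepsilon_r>\varepsilon}\frac{328nL^2\lambda}{\varepsilon_r}\le8L\varepsilon T+\frac{656nL^2\lambda}\varepsilon .$$
Take $\varepsilon=\sqrt{nL\lambda/T}$. The event $G^c$ contributes at most $1$. ∎

### C.3 The audit and nearly tied arms

**Lemma C.3.** We have
$$\Gamma(\mathrm{audit})\le-\frac{Tw}{nL^2}\quad(n\ge2),\qquad\Gamma(\mathrm{audit})\le-\frac{T\min\{D,\sqrt TD^2\}}{12L^4}\quad(n=1).$$

*Proof.* For $n\ge2$, agent $i$ is chosen with probability $(1-k_i/L+k_{i-1}/L)/n$. It then earns $T\bar x\ge Tm/L$ on average over $\sigma$. The first bound follows.

Let $n=1$ and $h=\lfloor T/4\rfloor$. For two arms whose means differ by $\delta\ge0$, let $S$ be the better arm's number of successes minus the other's. For $s\ge1$, put $\psi_s=\Pr(S=s)-\Pr(S=-s)$.

The variable $S$ is a sum of $h$ i.i.d. steps in $\{-1,0,1\}$, with $+1$ at least as likely as $-1$. Negating all steps shows that $\psi_s\ge0$. Moreover,
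$$\sum_ss\psi_s=\mathbb ES=h\delta,\qquad\sum_ss^3\psi_s=\mathbb ES^3\le3h^2\delta+h^3\delta^3 .$$
Hölder's inequality gives $(\sum s\psi_s)^3\le(\sum\psi_s)^2\sum s^3\psi_s$. Hence $(\sum\psi_s)^2\ge h\delta^2/(3+h\delta^2)$. As $h\ge T/9$, the expected mean of the winner exceeds the average of the two means by
$$g=\frac\delta2\sum_s\psi_s\ge\frac1{12}\min\{\delta,\sqrt T\delta^2\}.$$

Let $g_{aa'}\ge0$ be this quantity for originals $a\ne a'$. The payoff of $c$, averaged over $\sigma$, is
$$T\bar x+\frac{T-2h}k\sum_{a\ne a'}g_{aa'}\,\mathbb E_\sigma\frac{c^\sigma_ac^\sigma_{a'}}{k^2}.$$
If $l=1$, then $D=0$ and there is nothing to prove. Otherwise the last expectation equals $(1-\sum_ac_a^2/k^2)/(l(l-1))$. This is at most $1/l^2$, with equality under truth.

Keep only the two ordered pairs formed by a best and a worst arm. For $k\le L$, the loss from deviating is at least
$$\frac T2\cdot\frac1{l(l+1)}\cdot\frac2{l^2}\cdot\frac{\min\{D,\sqrt TD^2\}}{12}.$$
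For an oversized deviation, replace $1/(l(l+1))$ by $1/l$. Both bounds imply the claim. ∎

**Lemma C.4.** If $n=1$ and $D\le T^{-1/2}$, then $\Gamma(\mathrm{HE}(1,0))\le4T^{-13}D^2$.

*Proof.* Fix any registration of at most $L$ arms. Couple its run with a second run in which all means equal $m$. The runs share their internal randomness. Each tape cell holds a shared uniform variable, and its bit is $1$ if that variable is at most the mean.

In the second run, all arms have the same expected number of pulls, because they are presented in random order. Let $M=\frac12\sum_a|N_a-N_a'|\le T$ compare the pull counts of the two runs. Then
$$\big|\text{payoff}-T\cdot(\text{average registered mean})\big|\le D\,\mathbb EM.\tag{C.2}$$

Call a cell *critical* if its uniform variable lies in $(m-D,m]$, which has probability $D$. If no cell is critical, then $M=0$. Conditioning on one cell being critical amounts to overwriting that cell in an unconditioned pair of runs.

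Suppose $G$ holds for both runs before the overwrite. Afterwards, any two level-$r$ estimates in one run differ by at most $2\varepsilon_r+D+1/q_r\le4\varepsilon_r$. Here we used that $q_r\le T$ implies $D\le\varepsilon_r$. So Select removes no arm, and $M=0$.

There are at most $T^3$ cells. Hence
$$\mathbb EM\le T^3\cdot D\cdot2T^{-17}\cdot T=2T^{-13}D.$$
Apply (C.2) to truth and to the deviation, whose average registered mean has expectation $\bar x$. An oversized deviation needs only the bound for truth. ∎

### C.4 Completing the proof

The gain under the warm-up mechanism is $T^{-1}\Gamma(\mathrm{audit})+(1-T^{-1})\Gamma(\mathrm{HE}(1,0))$. Recall that $T\ge4$, $nL^2\le T$ and $L^4\le T^2$. By Lemmas C.2–C.4, the gain is at most:

- $-w/T+2T^{-16}w$, if $n\ge2$;
- $-D/(12T^2)+2T^{-16}D$, if $n=1$ and $D>T^{-1/2}$;
- $-D^2/(12T^2)+4T^{-13}D^2$, if $n=1$ and $D\le T^{-1/2}$.

None of these is positive, so the mechanism is TRP.

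The regret bound follows from Lemma C.2(c), since the audit adds at most $1$. When $T<\max\{4,nL^3\}$, the trivial bound $T$ suffices. ∎

## D Proof of Theorem 3

By Theorem 2, we may assume that $T$ is large. We keep the conventions and reductions of Section C.1. The screening bits form the level-$0$ tapes, and the pilot has its own tapes. We call Steps 1–4 the *core*.

The notation $O_*(\cdot)$ hides only a factor $(2nL)^{O(1)}$. In particular, it is uniform in all means and strategies. We choose $\kappa$ so that the finitely many hidden factors below are at most $\lambda^{0.01}$.

### D.1 Preliminary estimates

Whenever $d(x+\gamma,u-K\gamma)>0$, both arguments lie in $[\gamma,1-\gamma]$. On this region $d\le1/\gamma$, and both partial derivatives of $d$ are at most $2/\gamma$ in absolute value. Thus $\varphi$ is Lipschitz in each argument with constant $\lambda(q_0/\lambda)^2\cdot2/\gamma$.

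On $\{x\le m\}$, the ratio $\rho$ is at most $1$ and is $1/\gamma$-Lipschitz in each argument. Since $q_0=O(\lambda^{1.04})$,
$$\varphi\text{ and }\varphi\rho\text{ are }O(\lambda^{1.1})\text{-Lipschitz},\qquad\lambda^{1.1}\xi=\lambda^{0.9}.\tag{D.1}$$

Let $E$ be the event that every pilot average is within $\xi$ of its mean. Hoeffding's inequality gives $\Pr(E^c)\le2nL\exp(-2\lambda^{0.1})$. Thus $H\Pr(E^c)=O_*(1)$.

Finally, let $X$ be a sum of $s$ i.i.d. bits of mean at least $p'$, where $\gamma\le p<p'\le1-\gamma$. Apply Markov's inequality to $e^{-tX}$, with $e^t=p'(1-p)/(p(1-p'))\le\gamma^{-2}$. This gives
$$\Pr(X\le sp+j)\le\gamma^{-2j}e^{-s\,\mathrm{kl}(p,p')}\qquad(j=0,1).\tag{D.2}$$

### D.2 Discarding does not change elimination

The *ideal run* is $\mathrm{HE}(\gamma,y^0)$ for $T-H$ rounds on all registered arms, with $y^0$ computed from the complete level-$0$ tapes.

**Lemma D.1.** Except with probability at most $(nL+1)/T$, the event $G$ holds and Step 4 is an initial segment of the ideal run. Steps 1 and 3 have expected total length $O_*(\sqrt\lambda)$.

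*Proof.* Call a cleared arm *falsely cleared* if $\mu_a\ge\tilde\mu^*-K\gamma$. A short arm satisfies
$$s_a\,d(\tilde\mu_a+\gamma,\tilde\mu^*-K\gamma)\ge\lambda.$$
Given the pilot, (D.2) therefore shows that it is falsely cleared with probability at most $1/T$.

Assume that $G$ holds and no arm is falsely cleared. If arms are discarded, the check gives $\tilde\mu^*\le\mu^*+3\gamma$. Every discarded arm then has $\Delta_a>(K-3)\gamma=(6L+2)\gamma$.

Consider an agent whose initial index in the ideal run is at least $\mu^*$. By Lemma C.2(c), none of its initially active arms is discarded. These include its maximizer of $y^0$, so its initial set and index are unchanged. Every other agent is never served in the ideal run, and discarding can only lower its index. The two runs therefore agree.

For the length, note that on $E\cap G$ the test on $\tilde a$ passes. Given a pilot in $E$, a short arm has $s_a\ge\lambda\gamma$ and $\tilde\mu_a+\gamma\ge\mu_a+\gamma/2$. It fails to be cleared with probability at most $\exp(-\lambda\gamma^3/2)$. Step 3 takes at most $H$ rounds, so its expected length is $O_*(1)$. Step 1 takes $O_*(\sqrt\lambda)$ rounds. ∎

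Under either strategy, the payoff outside Step 2 is thus within $O_*(w\sqrt\lambda)$ of the payoff of the ideal run.

### D.3 Compensation

**Lemma D.2.** $\Gamma(\mathrm{core})\le O_*(w\lambda^{0.9})$.

*Proof.* First let $k\le L$. By Lemmas D.1 and C.2(a), it suffices to bound the gain in Step 2.

Replication changes neither $\mu^*$ nor $m$. Write $\varphi_a=\varphi(x_a,\mu^*)$ and $\rho_a=\rho(x_a,m)$. Take $P$, $b$ and $b_\sigma$ at precision $\xi$.

*The number of extra rounds.* On $E$, by (D.1), the screening counts and the amounts $f_j$ of the other agents total $Q+O_*(\lambda^{0.9})$, where
$$Q=\sum_{j\ne i}\sum_{a\in\mathcal S_j}\varphi(\mu_a,\mu^*)\big(1+(L/k_j-1)\rho(\mu_a,m_j)\big).$$
This does not depend on agent $i$'s strategy.

Let $\Lambda$ be the event that $i$ would be leader if its pilot index were $z(\xi)$. It depends only on the others' pilots, and it always holds when $n=1$. Define
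$$F(c)=\begin{cases}H-Q-\sum_ac_a\varphi_a&\text{on }\Lambda,\\[2pt]\big(L/\sum_ac_a-1\big)\sum_ac_a\varphi_a\rho_a&\text{off }\Lambda.\end{cases}$$
Both expressions lie in $[0,H]$.

On $E$, Lemma C.1 shows that the truthful agent is leader on $\Lambda$, and that the deviating agent is not leader off $\Lambda$. Being leader only adds rounds. So truth gets at least $F(\mathbf 1)-O_*(\lambda^{0.9})$ extra rounds, each of expected value at least $b$. The deviation gets at most $F(c^\sigma)+O_*(\lambda^{0.9})$ extra rounds, each of expected value at most $b_\sigma$.

Add the screening payoffs using (D.1), and note that $E^c$ contributes $O_*(w)$. The gain in Step 2 is at most
$$\mathbb E\Big[\sum_a(c_a^\sigma-1)\varphi_ax_a+F(c^\sigma)b_\sigma-F(\mathbf 1)b\Big]+O_*(w\lambda^{0.9}).\tag{D.3}$$

*Averaging over permutations.* Condition on whether $\Lambda$ holds, which is independent of $\sigma$. By (D.1), the numbers $\varphi_a$ differ from one another by $O(\lambda^{1.1}D)$, and so do the numbers $\varphi_a\rho_a$. Thus $F(c^\sigma)$ varies with $\sigma$ by $O_*(\lambda^{1.1}D)$.

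Also $|b_\sigma-b|\le(4l+2)\xi$. The covariance of $F(c^\sigma)$ and $b_\sigma$ is therefore $O_*(D\lambda^{0.9})$, and $D\le w$. Since $\mathbb Ec_a^\sigma=k/l$ and $\mathbb Eb_\sigma=b$, the conditional expectation in (D.3) equals
$$\Big(\frac kl-1\Big)\sum_a\varphi_a(x_a-\eta_ab)+O_*(w\lambda^{0.9}),$$
where $\eta_a=1$ on $\Lambda$ and $\eta_a=\rho_a$ off $\Lambda$.

*On $\Lambda$.* The terms with $a\notin P$ are negative. Since $\sum_{a\in P}(x_a-b)=0$, the other terms sum to
$$\sum_{a\in P}\big(\varphi_a-\varphi(m,\mu^*)\big)(x_a-b)=O_*(\lambda^{0.9}D).$$

*Off $\Lambda$.* Here $n\ge2$ and $w=m$. For $a\in P$ we have $1-\rho_a=O_*(\xi/\gamma)$. The sum over $P$ thus exceeds the previous one by $O_*(mq_0\xi/\gamma)=O_*(m\lambda^{0.86})$.

For $a\notin P$ we have $x_a<b$, so $(x_a+\gamma)/(b+\gamma)\ge x_a/b$. Therefore
$$\rho_ab\ge x_a\frac{b+\gamma}{m+\gamma}\ge x_a-O_*(m\xi/\gamma).$$
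These terms also contribute at most $O_*(m\lambda^{0.86})$. This proves the lemma for $k\le L$.

*Oversized deviations.* Here $n=1$. As shown above, truth earns at least
$$\sum_a\varphi_ax_a+\Big(H-\sum_a\varphi_a\Big)b-O_*(w\lambda^{0.9})$$
in Step 2. The quota $\varphi_a$ is nondecreasing in $x_a$, so $\sum_a\varphi_a(x_a-\bar x)\ge0$. Also $b\ge\bar x$. The payoff in Step 2 is thus at least $H\bar x-O_*(w\lambda^{0.9})$. By Lemmas D.1 and C.2(b), the other steps give at least $(T-H)\bar x-O_*(w\sqrt\lambda)$. ∎

### D.4 Nearly tied arms

**Lemma D.3.** If $n=1$ and $D\le T^{-1/2}$, then $\Gamma(\mathrm{core})\le O_*(q_0^2D^2)$.

*Proof.* Use the coupling of Lemma C.4. By (C.2), it suffices to show that $\mathbb EM=O_*(q_0^2D)$. Call the cells of the pilot and level-$0$ tapes *early*. There are $O_*(q_0)$ of them.

If no early cell is critical, the runs agree through Step 3. By the argument of Lemma C.4, this case contributes at most $2T^{-13}D$ to $\mathbb EM$.

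Now condition on a given early cell being critical, again by overwriting it. Suppose $G$ holds for both runs before the overwrite. As before, Select removes no arm in Step 4.

If a run discards an arm, its check gives
$$\tilde\mu^*\le m+\gamma+1/q_0+2\gamma\le m+4\gamma.$$
All means are at least $m-\gamma\ge\tilde\mu^*-K\gamma$, so that arm was falsely cleared. The overwrite changes a screening sum by at most one. Given the pilot, (D.2) with $j=1$ therefore bounds the probability of false clearing by $\gamma^{-2}/T$ for each arm and run.

If neither run discards an arm, they pull the same sequence in Step 4 until the shorter one ends. Then $M=O_*(q_0)$. The conditional expectation of $M$ is thus at most
$$O_*(q_0)+T\big(2T^{-17}+2L\gamma^{-2}/T\big)=O_*(q_0).$$
Each early cell is critical with probability $D$. Summing over them proves the lemma. ∎

### D.5 Completing the proof

Put $\pi=\lambda^{0.95}/T$. Then $\Gamma(\mathrm{CHE})=\pi\Gamma(\mathrm{audit})+(1-\pi)\Gamma(\mathrm{core})$. By Lemmas C.3, D.2 and D.3, this is at most:

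- $w\big(O_*(\lambda^{0.9})-\lambda^{0.95}/(nL^2)\big)$, if $n\ge2$;
- $D\big(O_*(\lambda^{0.9})-\lambda^{0.95}/(12L^4)\big)$, if $n=1$ and $D>T^{-1/2}$;
- $D^2\big(O_*(\lambda^{2.08})-\lambda^{0.95}\sqrt T/(12L^4)\big)$, if $n=1$ and $D\le T^{-1/2}$.

Each bracket is negative when $T$ is large, whatever the means. Hence CHE is TRP. ∎

## E Proofs of Theorem 4 and Corollary 5

*Proof of Theorem 4.* We begin with the worst-case bound. If $T$ is not large, it is Theorem 2. Otherwise the audit contributes at most $\lambda^{0.95}$, and Steps 1–3 contribute at most $\sqrt T$. The exceptional event of Lemma D.1 contributes at most $nL+1$. Lemma C.2(c) bounds the rest.

Now fix $\mu$ and let $T\to\infty$. The audit and Steps 1 and 3 contribute $o(\lambda)$. Eventually $(6L+2)\gamma$ is below every positive $\Delta_a$. By Lemmas C.2(c) and D.1, Step 4 then pulls only optimal arms, outside an event that contributes at most $nL+1$.

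In Step 2, the event $E^c$ contributes $O_*(1)$. On $E$, for all sufficiently large $T$, (C.1) shows that each $B_i$ consists of best arms of agent $i$ and that the leader owns an optimal arm. The leftover rounds therefore cause no regret. By (D.1), the regret of Step 2 is
$$\sum_a\Delta_a\varphi(\mu_a,\mu^*)+\sum_{i:\,m_i<\mu^*}\Big(\frac L{l_i}-1\Big)(\mu^*-m_i)\sum_{a\in\mathcal O_i}\varphi(\mu_a,\mu^*)\rho(\mu_a,m_i)+O_*(\lambda^{0.9}).\tag{E.1}$$
For $\mu_a<\mu^*$, we have $\varphi(\mu_a,\mu^*)/\lambda\to1/\mathrm{kl}(\mu_a,\mu^*)$ and $\rho(\mu_a,m_i)\to\mu_a/m_i$, with the conventions of (1.1). Dividing by $\lambda$ gives $C(\mu)$. ∎

*Proof of Corollary 5.* For (a), Theorem 3 holds for every $L$, even if some $l_i>L$. This gives replication-proofness at every horizon.

Since $L_T\to\infty$ and $L_T\le\ln\lambda$ eventually, from some point on $T$ is large and all $l_i\le L_T$. Moreover, $L_T\gamma\to0$ and $O_*(\lambda^{0.9})=o(\lambda)$. The preceding proof therefore applies unchanged, and (E.1) is $O(L_T\lambda)$. Its second sum is empty when $n=1$.

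For (b), Theorem 1(a) applies with every $L\ge\max_il_i$. Under the stated assumption, the expectation of the second term of (1.1) tends to infinity with $L$. ∎
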